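# Grid-Forming (λ−ω) Virtual Oscillator Control: Counterexamples and a Short Stability Proof under Amended Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jouini, Tegling and Sun state that (λ−ω) virtual oscillator control makes the steady state set of a reduced converter network almost globally asymptotically stable. We show with two-converter networks that their theorem is false as stated, and we give a short proof of an amended version. We keep their synchronization condition and their small frequency gains. We replace their time-scale condition by a bound on the capacitance and on the spread of the amplitude gains. For frequency functions that are Lipschitz on the circle, the set of nonzero steady states is then almost globally asymptotically stable. For the original discontinuous function, with angle set-points other than $0$ and $\pi$, every trajectory still converges to a steady state, but the origin can attract an open set (our example has zero nominal frequency). The proof uses a single energy function and its Hessian.

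## I. INTRODUCTION

As converters replace synchronous machines, their controllers must establish the voltage and frequency of the grid, also after large disturbances. This calls for global stability guarantees whose proofs are easy to check.

*a) Literature:* Colombino et al. [2] proved almost global stability of dispatchable virtual oscillator control (VOC). Groß et al. [3] included line dynamics, and Subotić et al. [4] included further time scales. Jouini, Tegling and Sun [1] introduced (λ−ω) VOC, in which the frequency depends on the angle error. Their main result, [1, Thm. IV.2], asserts almost global asymptotic stability. Their argument, the only one we know of, treats a slow model and a boundary layer separately. It uses three Lyapunov functions and a composite one, LaSalle's principle, a block-matrix computation and an external measure-zero theorem.

The work closest to ours is [3], from which we take the idea of adding a projector term, an amplitude potential and a fast error in one function. Our estimate (8) adapts [3, Lemma 1], whose technique comes from [2]. Indefinite quadratic forms, as in Chetaev's theorem, are used in [4, Thm. 2] to obtain basins of measure zero for $C^1$ vector fields. We apply such a form to differences of trajectories, as in dominance theory [5].

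*b) Contributions:* First, we show that [1, Thm. IV.2] cannot be proved at full strength, because it is false. Under its hypotheses the set-point can be unstable, and an open set of trajectories can stay away from all steady states.

Second, we prove its conclusion for the nonzero steady states after two amendments: inequality (6) below replaces the time-scale condition, and the frequency function has no jump. Neither amendment can be omitted, although we do not claim that the constants in (6) are sharp. The proof adds three scalar inequalities and then expands their sum to second order. It needs no slow model, no invariance principle and no invariant manifold theorem.

Sections II and III recall the model, the controller and the claim of [1]. Section IV proves the amended theorem. Section V and the Appendix contain the counterexamples, on which that proof does not depend.

*c) Notation:* We identify $\mathbb R^2$ with $\mathbb C$, so that $\mathrm j$ is the rotation by $\pi/2$. Transposes, projectors and determinants refer to the underlying real space. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. The network has $n$ nodes and incidence matrix $\mathcal B$.

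## II. CONTROL OBJECTIVES

### A. Network model

We work in the frame rotating at the nominal frequency $\omega^*\ge0$. The reduced model of [1] relates the converter currents $u\in\mathbb C^n$ to the capacitor voltages $v\in\mathbb C^n$ by

$$C\dot v=-Lv+u,\qquad L=(G+\mathrm jC\omega^*)\mathcal I+\frac{\mathcal B\mathcal B^\top}{R_O+\mathrm jL_O\omega^*},\tag{1}$$

where $C,G,R_O,L_O>0$. The line admittance has positive real part, so

$$z^\top Lz\ge G|z|^2\quad\text{for all }z.\tag{2}$$

In particular $L$ is invertible. We put $\zeta=\|L^{-1}\|$.

### B. Control objectives

Write $u_k=r_ke^{\mathrm j\theta_k}$ with $\theta_k\in[0,2\pi)$, and $x=(u,v)$. Set-points $r_k^*>0$ and $\theta_k^*$ determine $u^*$, $v^*=L^{-1}u^*$ and $x^*=(u^*,v^*)$. The aim is to make a set of steady states containing $x^*$ *almost globally asymptotically stable*. This means that the set is Lyapunov stable and attracts all initial states outside a Lebesgue null set.

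## III. GRID-FORMING (λ−ω) VOC

### A. Control design

Let $\Pi$ and $\Pi_{dq}$ be the orthogonal projectors onto the real hyperplanes $u^{*\perp}$ and $v^{*\perp}$. The closed loop [1, (13)] is

$$\begin{aligned}\dot u_k&=-\gamma_k\Big(\frac{r_k}{r_k^*}-1\Big)u_k-\mathrm j\,\alpha_kh_k(\theta_k)u_k-(\Pi_{dq}v)_k,\\ C\dot v&=-Lv+u,\end{aligned}\tag{3}$$

with gains $\gamma_k,\alpha_k>0$. The frequency function in [1] is

$$h_k(\theta)=\theta-\theta_k^*,\qquad\theta\in[0,2\pi).\tag{4}$$

We say that $h_k$ *jumps* if $h_k(2\pi^-)\ne h_k(0)$, as (4) does. We allow the following class of functions.

**Assumption 1.** Each $h_k$ is Lipschitz on the interval $[0,2\pi)$ and vanishes at $\theta_k^*$. If $h_k$ jumps, then $\theta_k^*\notin\{0,\pi\}$.

Examples without a jump are $\sin(\theta-\theta_k^*)$, and (4) interpolated linearly on a short arc around $\theta=0$. If there is a jump, trajectories are Filippov solutions [6]: at $\theta_k=0$, the function $h_k$ may take any value between its one-sided limits.

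### B. The original stability claim

Put $A=\Pi_{dq}L^{-1}$, so that $Au^*=0$ and $\|A\|\le\zeta$. Theorem IV.2 of [1] claims almost global asymptotic stability of the steady state set of (3), (4) if, for some $\xi_1>0$ and a sufficiently small $\alpha^*>0$,

$$\max_k\alpha_k<\alpha^*,\tag{5a}$$

$$w^\top Aw\ge(\gamma_{\max}+\xi_1/2)|w|^2\quad\text{for all }w\perp u^*,\tag{5b}$$

$$\frac{C}{\sqrt{C^2\omega^{*2}+G^2}}<\frac{2G\xi_1}{\zeta(\xi_1+\zeta+\gamma_{\max})}.\tag{5c}$$

In (5c) we have substituted the constants of [1], including $\lambda_{\min}(L+L^\top)=2G$. In [1], (5b) is printed as a strict matrix inequality. Both of its quadratic forms vanish at $u^*$, so it has content only when read on $u^{*\perp}$. All our counterexamples satisfy it strictly there.

## IV. STABILITY ANALYSIS

Let $\delta=(\gamma_{\max}-\gamma_{\min})/(\gamma_{\max}+\gamma_{\min})$ be the spread of the amplitude gains.

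**Condition IV.1.** For some $\xi_1>0$, (5b) holds and

$$\frac CG\,\zeta\,(\xi_1+2\zeta)+2\zeta\delta<\xi_1.\tag{6}$$

Moreover, (5a) holds for a sufficiently small $\alpha^*>0$, which depends on the network, the set-points, the $\gamma_k$ and the $h_k$.

**Theorem IV.2.** *Under Assumption 1 and Condition IV.1, system (3) has exactly three steady states: $0$, $x^*$ and a point $x^-=-x^*+O(\alpha^*)$.*

1. *Every trajectory converges to one of them. The points $x^*$ and $x^-$ are locally exponentially stable, and $0$ is unstable.*
2. *If no $h_k$ jumps, then $\mathcal S'=\{x^*,x^-\}$ is almost globally asymptotically stable.*

Write (3) as $\dot x=f(x)+g(x)$, where $g$ collects the terms containing the $\alpha_k$. The field $f$ is $C^1$, and $g$ is positively homogeneous of degree one in each $u_k$. By Assumption 1, there is a constant $\ell$ such that $|g(x)|\le\ell\alpha^*|x|$ and $g$ is $\ell\alpha^*$-Lipschitz near $\pm x^*$. If no $h_k$ jumps, this Lipschitz bound holds everywhere.

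The proof has three steps.

- **Step 1:** An energy $\mathcal W$ decreases along $f$.
- **Step 2:** The Hessian of $\mathcal W$ controls $f+g$ near $0$ and $\pm x^*$.
- **Step 3:** Away from $\pm x^*$, the same energy decreases along $f+g$.

*a) Step 1.* Define

$$F(u)=\sum_k\gamma_k\Big(\frac{r_k^3}{3r_k^*}-\frac{r_k^2}{2}\Big).$$

This function is $C^2$, radially unbounded, and minimal exactly where $r=r^*$. Introduce the errors

$$d=\nabla F(u),\qquad w=\Pi u,\qquad z=u-Lv,\qquad E(x)=(d,w,z).$$

Along $\dot x=f(x)$ we have

$$\dot u=-d-A(w-z),\qquad\dot z=\dot u-Lz/C.\tag{7}$$

The map $N(u)=(r_ku_k/r_k^*)_k$ is monotone, being the gradient of a convex function. Write $u=su^*+w$ with $s\in\mathbb R$. Since $N(su^*)=s|s|u^*$ is orthogonal to $w$,

$$w^\top N(u)=(u-su^*)^\top\big(N(u)-N(su^*)\big)\ge0.$$

Let $\bar\gamma$ be the harmonic mean of $\gamma_{\min}$ and $\gamma_{\max}$, so that $|1-\bar\gamma/\gamma_k|\le\delta$ for all $k$. As $d_k=\gamma_k(N(u)-u)_k$, we get $|d-\bar\gamma(N(u)-u)|\le\delta|d|$. Therefore

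$$-w^\top d\le\gamma_{\max}|w|^2+\delta|w||d|.\tag{8}$$

Put

$$c=\frac{\xi_1}2,\qquad\tau=\frac CG,\qquad m=\frac{\zeta\tau+\delta}{c},\qquad\varrho=\zeta(m+\tau).$$

Then (6) says that $\varrho<1$. We now differentiate along (7), using (5b) and (8) in (9b), and (2) in (9c). The last bound in each case follows from the Cauchy–Schwarz and Young inequalities.

$$\begin{aligned}2\dot F&=|A(w-z)|^2-|d|^2-|\dot u|^2\\&\le\varrho\zeta\Big(\frac{|w|^2}{m}+\frac{|z|^2}{\tau}\Big)-|d|^2-|\dot u|^2,\end{aligned}\tag{9a}$$

$$\begin{aligned}\tfrac{\mathrm d}{\mathrm dt}|w|^2&\le-2c|w|^2+2|w|\big(\zeta|z|+\delta|d|\big)\\&\le-c|w|^2+m\Big(\frac{\zeta|z|^2}{\tau}+\delta|d|^2\Big),\end{aligned}\tag{9b}$$

$$\tfrac{\mathrm d}{\mathrm dt}|z|^2\le-\frac{2|z|^2}{\tau}+2|z||\dot u|\le-\frac{|z|^2}{\tau}+\tau|\dot u|^2.\tag{9c}$$

Define the radially unbounded function

$$\mathcal W=2F+\frac{\zeta}{cm}|w|^2+\Big(\zeta+\frac{\zeta^2}{c}\Big)|z|^2.$$

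Add (9a)–(9c) with the corresponding weights. Since $\varrho=\zeta\delta/c+\tau(\zeta+\zeta^2/c)$, we obtain

$$\nabla\mathcal W^\top f\le-(1-\varrho)\Big(|d|^2+\frac{\zeta|w|^2}{m}+\frac{\zeta|z|^2}{\tau}\Big)\le-c_0|E|^2\tag{10}$$

for some $c_0>0$. The definition of $\mathcal W$ also gives $|\nabla\mathcal W|\le c_1|E|$ for some $c_1$.

*b) Step 2.* The linear map $x\mapsto(w,z)$ has kernel $\mathbb Rx^*$. At $x=sx^*$ we have $d_k=s(|s|-1)\gamma_ku_k^*$, and the zeros $s=0,\pm1$ of this expression are simple. Hence $E$ vanishes exactly at the points $e\in\{0,\pm x^*\}$, and $DE(e)$ is injective.

Both $f$ and $\nabla\mathcal W$ vanish at each such $e$. Let $H_e=\nabla^2\mathcal W(e)$ and $Q_e(y)=y^\top H_ey$. Evaluate (10) at $e+sy$, divide by $s^2$ and let $s\to0$:

$$y^\top H_eDf(e)y\le-c_0|DE(e)y|^2<0\qquad(y\ne0).$$

So $H_e$ is invertible. By continuity, there are $\mu>0$ and small disjoint closed balls $B_e$ centered at the three points such that $y^\top H_eDf(x)y\le-\mu|y|^2$ for $x\in B_e$.

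Take $\alpha^*$ so small that $2\|H_e\|\ell\alpha^*\le\mu$. Integrating $Df$ along a segment shows that two trajectories $x,x'$ of (3) in $B_e$ satisfy

$$\tfrac{\mathrm d}{\mathrm dt}Q_e(x-x')\le-\mu|x-x'|^2,\tag{11}$$

provided that $|g(x)-g(x')|\le\ell\alpha^*|x-x'|$. This proviso holds for $e=\pm x^*$. For $e=0$, it holds if $x'=0$ or if no $h_k$ jumps.

*The points $e=\pm x^*$.* They minimize $\mathcal W$, so the invertible matrix $H_e$ is positive definite. Fix an ellipsoid $U_e=\{Q_e(x-e)\le\eta\}\subset B_e$ with $\eta>0$. On it,

$$(x-e)^\top H_e\big(f(x)+g(x)\big)\le-\mu|x-e|^2+O(\alpha^*)|x-e|.\tag{12}$$

For small $\alpha^*$ the right side is negative on $\partial U_e$, so $U_e$ is forward invariant. By (11), the time-$t$ maps, $t>0$, are commuting contractions of $U_e$ in the norm $\sqrt{Q_e}$. Their common fixed point is an interior steady state that attracts $U_e$ exponentially. In $U_{x^*}$ it is $x^*$, since $g(x^*)=0$. In $U_{-x^*}$ we call it $x^-$, and (12) gives $x^-=-x^*+O(\alpha^*)$.

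*The point $e=0$.* From $\mathcal W(sx^*)=2F(su^*)$ we get $Q_0(x^*)=-2\sum_k\gamma_kr_k^{*2}<0$. Suppose that two trajectories stay in $B_0$ for all $t\ge0$, satisfy (11), and differ initially by a nonzero multiple of $x^*$. Then $Q_0(x-x')$ starts negative and decreases, so $|x-x'|$ stays bounded away from zero. Now (11) forces $Q_0(x-x')\to-\infty$, which is impossible in $B_0$.

With $x'=0$, this shows that the origin is unstable.

If no $h_k$ jumps, it also shows that the closed set $\mathcal S_0$ of states whose forward trajectories stay in $B_0$ meets each line parallel to $x^*$ at most once. By Fubini's theorem, $\mathcal S_0$ is null. A trajectory converging to $0$ lies in $\mathcal S_0$ at some integer time. The backward flow maps are locally Lipschitz where defined, so they preserve null sets. Hence, without jumps, the basin of the origin is null.

*c) Step 3.* Outside $U=U_{x^*}\cup U_{-x^*}$ we have $|x|\le c_2|E(x)|$ for some $c_2$. Near $0$ this holds because $DE(0)$ is injective. For large $|x|$ it holds because $|u|\le|d|+\text{const}$ and $|v|\le\zeta(|u|+|z|)$. In between it holds by compactness.

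The constants $c_0,c_1,c_2$ do not depend on the $\alpha_k$. For small $\alpha^*$, trajectories of (3) outside $U$ therefore satisfy

$$\dot{\mathcal W}\le-(c_0-c_1c_2\ell\alpha^*)|E|^2\le-\frac{c_0}{2c_2^2}|x|^2.$$

A trajectory that never enters $U$ is thus bounded, exists for all $t\ge0$, and has $\int_0^\infty|x|^2\,\mathrm dt<\infty$. Its derivative is bounded, so it tends to $0$. Every other trajectory tends to $x^*$ or $x^-$ by Step 2. In particular there are no further steady states. Together with Step 2, this proves both parts of Theorem IV.2. ∎

**Remark 1.**

1. For equal gains $\gamma_k$ and $\sqrt{C^2\omega^{*2}+G^2}\le1/4$, (5c) implies (6). In that range Theorem IV.2 holds under Assumption 1 and the original conditions (5).
2. A weaker form of part 2 survives jumps. By the case $h_k\equiv0$, almost every trajectory of $f$ reaches the interior of $U$ in finite time. By Grönwall's inequality, so do the trajectories of (3) from the same initial state, once $\alpha^*$ is below a threshold that depends on that state.

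## V. COUNTEREXAMPLES

**Proposition V.1.** *Each of the following occurs in a two-converter system (3), (4) satisfying Assumption 1, (5b) and (5c).*

1. *With unequal gains $\gamma_k$ and some $\omega^*>0$: for all small $\alpha_k$, the point $x^*$ is an isolated unstable steady state.*
2. *With equal gains $\gamma_k$, equal set-points and some $\omega^*>0$: for all small $\alpha_k$, the trajectories from a nonempty open set stay at a positive distance from all steady states.*
3. *With equal gains $\gamma_k$, $\omega^*=0$ and (6) also satisfied: for some arbitrarily small $\alpha_k$, the origin attracts a nonempty open set.*

*Parts 1 and 2 remain true if the jump of (4) is removed by interpolation.*

Each of parts 1 and 2 refutes [1, Thm. IV.2], whichever set of steady states containing $x^*$ is meant. Part 3 shows that Theorem IV.2(2) cannot allow jumps. It is proved in the Appendix.

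We start from one line, $\omega^*=0$ and purely imaginary set-points. Then $L$, $\Pi$ and $\Pi_{dq}$ act separately on real and imaginary parts, and both projectors fix the real parts. When we perturb $\omega^*$, we keep $u^*$ fixed.

For parts 1 and 3, take $G=1$ and $\nu=R_O/(R_O+2)<1/2$. Then $L^{-1}$ has the eigenvalue $1$ on $(1,1)$ and $\nu$ on $(1,-1)$, so $\zeta=1$. Let

$$v^*=\mathrm j(3,1),\qquad u^*=\mathrm j\Big(2+\frac1\nu,\;2-\frac1\nu\Big),\qquad P=\frac1{10}\begin{bmatrix}1&-3\\-3&9\end{bmatrix}.\tag{13}$$

The matrix $A$ acts as $L^{-1}$ on real parts and as $PL^{-1}$ on imaginary parts. The left eigenvectors of $PL^{-1}$ are $(3,1)$, with eigenvalue $0$, and $(\kappa,1)$, with eigenvalue $(1+4\nu)/5>\nu$. Here $\kappa=(1-2\nu)/(1+2\nu)$, so that $\mathrm j(\kappa,1)\perp u^*$. Hence (5b) holds strictly if $\gamma_{\max}+\xi_1/2<\nu$.

*Proof of part 1.* In (13) take $R_O=1$, so that $\nu=1/3$ and $L=L_1:=\left[\begin{smallmatrix}2&-1\\-1&2\end{smallmatrix}\right]$. Let $\gamma_1=1/200$ and $\gamma_2=\xi_1=1/5$. Then (5b) holds strictly, and (5c) holds for any $C<2/7$. A Schur complement gives

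$$C^4\det Df(x^*)=\det\big(\nabla^2F(u^*)L+\Pi_{dq}\big).$$

The last matrix is the identity on real parts and $\operatorname{diag}(\gamma_1,\gamma_2)L_1+P$ on imaginary parts. Its determinant is

$$3\gamma_1\gamma_2+\tfrac32\gamma_1-\tfrac1{10}\gamma_2=-0.0095.$$

The $8\times8$ Jacobian has negative determinant, so it is invertible and has a positive eigenvalue. All the strict inequalities persist for small $\omega^*>0$ and small $\alpha_k$. ∎

*Proof of part 2.* For $0<\epsilon<1/12$ take

$$u^*=\mathrm j(1,1),\quad G=\frac1{R_O}=\epsilon^{-3},\quad C=\epsilon^{-8},\quad\gamma_1=\gamma_2=\epsilon^4,\quad\xi_1=\frac{\epsilon^3}2.$$

Then $L=\epsilon^{-3}L_1$, $\zeta=\epsilon^3$, and $\Pi_{dq}=\Pi$ commutes with $L$. Condition (5b) holds strictly because $\epsilon^4+\epsilon^3/4<\epsilon^3/3$. Condition (5c) reads $\epsilon(3/2+\epsilon)<1$, which also holds.

Set $\alpha_k=0$ for now. With $p=\epsilon^{-4}\Pi v$, and with $\epsilon^4t$ as the new time, (3) gives

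$$\dot u_k=(1-|u_k|)u_k-p_k,\qquad\dot p=\Pi u-\epsilon L_1p,\qquad p\perp u^*.$$

At $\epsilon=0$ this system has the periodic orbit $u=e^{\mathrm jt}(1,-1)$, $p=-\mathrm ju$. The variational equation along it is

$$\dot a_k=-\operatorname{Re}(a_ke^{-\mathrm jt})e^{\mathrm jt}-b_k,\qquad\dot b=\Pi a,\qquad b\perp u^*,$$

and hence

$$\tfrac{\mathrm d}{\mathrm dt}\big(|a|^2+|b|^2\big)=-2\,|\operatorname{Re}(ae^{-\mathrm jt})|^2.$$

So all Floquet multipliers lie in the closed unit disc, and those on the circle are semisimple.

A solution belonging to multipliers on the circle is recurrent, so its norm is constant and $\operatorname{Re}(ae^{-\mathrm jt})\equiv0$. Then $b=-\dot a$ and $\ddot a=-\Pi a$, which gives $a=a^0+a^+e^{\mathrm jt}+a^-e^{-\mathrm jt}$. The constraint $\operatorname{Re}(ae^{-\mathrm jt})\equiv0$ forces $a^0=a^-=0$ and $\operatorname{Re}a^+=0$. Also $a^+=-\ddot a(0)\perp u^*$, so $a^+\in\mathbb R\,\mathrm j(1,-1)$. Thus the multiplier $1$ is simple and all others lie in the open disc.

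A periodic orbit with this property is asymptotically stable, and it persists with the same property under small smooth changes of parameters [7]. Fix a small $\epsilon>0$. The omitted component of $v$ along $u^*$ obeys a stable scalar linear equation driven by $u$. So the full system also has an asymptotically stable periodic orbit.

Such an orbit has a smooth strict Lyapunov function on a neighborhood [8]. Take a small compact sublevel set. The vector field has no zero on or near this set and points strictly inward on its boundary. Both properties survive every uniformly small perturbation, continuous or not. In particular they survive small $\omega^*>0$ and small $\alpha_k$, as do (5b) and (5c). ∎

## VI. CONCLUSION

The conditions of [1] do not guarantee almost global stability of (λ−ω) VOC. With (6) in place of (5c), and with frequency functions that are Lipschitz on the circle, one dissipation inequality proves it for the two nonzero steady states of the reduced model. We have not determined the best constants in (6) or treated the line dynamics.

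## APPENDIX

*Proof of Proposition V.1(3).* In (13) take

$$\nu=2\epsilon,\quad\gamma_1=\gamma_2=\xi_1=\epsilon,\quad C=\epsilon^2,\quad\alpha_1=\alpha^2,\quad\alpha_2=\alpha,$$

where $\epsilon$ is small and fixed, and $\alpha\in(0,\epsilon]$ is arbitrary. Then (5b), (5c) and (6) hold strictly, and $\theta_2^*=3\pi/2$. Use the coordinates $z=u-Lv$ and $s,q,a,b$, where

$$\operatorname{Re}u=s(-1,1)+q(1,1),\qquad a=\operatorname{Im}(3u_1+u_2),\qquad b=\operatorname{Im}(\kappa u_1+u_2).$$

Consider the region defined by $0<s\le\alpha^2$ and

$$|q|\le\epsilon s,\quad|a|\le100\alpha s,\quad|b|\le30\alpha s,\quad|\operatorname{Re}z|\le\epsilon^2s,\quad|\operatorname{Im}z|\le\epsilon\alpha s.\tag{14}$$

It has nonempty interior. Put $\sigma=-h_2(\theta_2)\in[-\pi/2,3\pi/2]$. In this region, (3) gives the following equations, with absolute constants in the error terms:

$$\begin{aligned}\dot s&=-\epsilon s+O(\epsilon^2s),&\dot q&=-q+O(\epsilon^2s),\\ \dot a&=\alpha s\big(\sigma+O(\epsilon)\big),&\dot b&=-b/5+\alpha s\big(\sigma+O(\epsilon)\big),\\ \operatorname{Re}\dot z&=-\epsilon^{-2}L\operatorname{Re}z+O(\epsilon s),\qquad&\operatorname{Im}\dot z&=-\epsilon^{-2}L\operatorname{Im}z+O(\alpha s).\end{aligned}$$

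The five bounds in (14) shrink at a relative rate $O(\epsilon)$. We claim that each of the five quantities, when it reaches its bound, decreases at a relative rate of at least $1/100$.

For $q$ this is immediate, and for $\operatorname{Re}z$ and $\operatorname{Im}z$ it follows from (2). For $b$ it follows from $30/5-3\pi/2>1$.

For $a$, note that $(3-\kappa)\operatorname{Im}u_2=3b-\kappa a$ with $\kappa=1-O(\epsilon)$. When $|a|=100\alpha s$, the sign of $\operatorname{Im}u_2$ is therefore opposite to that of $a$. If $a>0$, then $u_2$ lies just below the positive real axis and $\sigma=-\pi/2+O(\alpha)$. If $a<0$, it lies just above and $\sigma=3\pi/2+O(\alpha)$. This proves the claim.

For small $\epsilon$ the region is thus forward invariant. In it $s\to0$, and hence $x\to0$. ∎
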